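\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Was}{\mathsf{W}_2}

\title{Cutoff for the density matrix of a sum of unitary Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Demni and Hamdi associated a random density matrix with the sum of $k\geq 2$ independent Brownian motions on $U(N)$ started at the identity. We bound from below the time this state needs to reach equilibrium in total variation, and prove that the bound is sharp up to an additive constant, uniformly in $k$. As $N\to\infty$, a cutoff occurs at time $\log\max(N,k\sqrt N)$, so that the number of summands only starts to matter at $k=\sqrt N$. Without the normalisation by the trace, the cutoff occurs at $\log(kN)$. We also prove that the rescaled sum of $k$ Haar unitary matrices is asymptotically a Ginibre matrix in total variation if and only if $k/N\to\infty$. Consequently, the dynamical state is asymptotically Hilbert--Schmidt distributed exactly when $k/N\to\infty$ and $t-\log(k\sqrt N)\to\infty$.
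\end{abstract}
\maketitle
\tableofcontents

\section{Introduction and Motivation}
\subsection{Random states in quantum information theory}
The reference model of a random mixed state is the Hilbert--Schmidt ensemble
\[
\rho_{\rm HS}:=\frac{ZZ^\star}{\Tr(ZZ^\star)},
\]
where $Z$ is a Ginibre matrix: its $N^2$ entries are independent centred complex Gaussian variables of variance $1/N$. This is the partial trace of a uniform pure state of $\mathbb C^N\otimes\mathbb C^N$. \.Zyczkowski, Penson, Nechita and Collins (\cite{ZPNC}) replaced the uniform state by a superposition of $k$ random maximally entangled states, which amounts to replacing $Z$ by a sum of $k$ Haar unitary matrices. In another direction, Nechita and Pellegrini (\cite{NP}) used the unitary Brownian motion to let a random pure state evolve in time.

\subsection{The dynamical density matrix}
Demni and Hamdi (\cite{DH}) combined both ideas. Let $U^1_t,\dots,U^k_t$ be independent Brownian motions on $U(N)$, started at the identity and normalised by $\E U_t^j=e^{-t/2}{\bf 1}$. Their model is
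\[
G^k_t:=U^1_t+\dots+U^k_t,\qquad W^k_t:=G^k_t(G^k_t)^\star,\qquad \widetilde W^k_t:=\frac{W^k_t}{\Tr W^k_t},
\]
where we omit $N$ from the notation. The value $t=\infty$ corresponds to Haar matrices and gives back the state of \cite{ZPNC}.

For fixed $k$, they identify the large size limit of $\widetilde W^k_t$ with a normalised free Jacobi process, and observe that the limits $N\to\infty$ and $t\to\infty$ commute. They also show that the limits $k\to\infty$ and $t\to\infty$ do not: one order leads to the Marchenko--Pastur law and the other to a Dirac mass. These statements concern limiting spectral distributions. We ask how far they extend to the law of the state itself. For which triples $(N,k,t)$ is $\widetilde W^k_t$ close in total variation to $\widetilde W^k_\infty$, or to $\rho_{\rm HS}$?

\subsection{Cutoff phenomena and Gaussian approximations}
M\'eliot (\cite{Mel}) proved that the Brownian motion has a cutoff at time $2\log n$ on $SU(n)$ and at time $\log n$ on the Grassmannians of $\mathbb C^n$. The cutoff for Dyson--Jacobi particle systems is studied in \cite{CA}. These results concern Markov processes with explicit generators and stationary laws. The relation found in \cite{DH} between $W^k_t$ and the Jacobi process is an identity of limiting moments, and it does not transfer total variation estimates.

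As to Gaussian approximations, the behaviour of $G^k_\infty$ for large $k$ was described at the level of limiting spectral densities in \cite{ZPNC} and \cite{Jar}. The closest total variation result we know of deals with compressions rather than sums: the rescaled $N\times N$ corner of a Haar matrix of size $kN$ is asymptotically Gaussian when $k/N\to\infty$ (\cite{Jia}; see \cite{SMG} for a rate).

\subsection{Main results}
Set
\begin{equation}\label{Delta}
\delta:=N\left(e^{-t}+k^2e^{-2t}\right).
\end{equation}
Our main result (Theorem \ref{Th2}) provides absolute constants $c,C>0$ such that, for $N$ large enough, all $k\geq2$ and all $t\geq0$,
\[
1-\frac{C}{\min(\delta,N)^2}\ \leq\ \TV(\widetilde W^k_t,\widetilde W^k_\infty)\ \leq\ C\delta+CN^{-c}.
\]
Thus the state has a cutoff, with a bounded window, at time $\log\max(N,k\sqrt N)$. The matrix $W^k_t$ has its cutoff at $\log(kN)$, as the Grassmannian analogy suggests. When $k$ is a power of $N$, forgetting the single number $\Tr W_t^k$ therefore changes the leading order of the mixing time.

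We also prove that $\TV(G^k_\infty/\sqrt k,Z)\leq CN/k$ for $N$ large enough, and that this distance cannot tend to zero unless $k/N\to\infty$ (Theorem \ref{Th1}). The required number of summands is only the square root of the dimension of the matrix space, although each summand has a singular law. Together, both theorems determine when $\widetilde W^k_t$ is close to $\rho_{\rm HS}$ (Corollary \ref{Cor}).

The following picture guides the proofs. Put $\theta=ke^{-t}$. At large times $G^k_t/\sqrt k$ is a perturbation of size $\sqrt\theta$ of the stationary sum. Its radial part is only perturbed at order $\theta$, and mostly by a dilation. The normalisation removes this dilation and leaves a perturbation of size $\theta/k+\theta^2=\delta/N$, which becomes invisible below the scale $1/N$.

Section 2 derives all the lower bounds from the first two moments of $W_t^k$. Section 3 contains an integration by parts formula in the spirit of Malliavin calculus, an explicit divergence-free vector field which improves its output from $k^{-1/2}$ to $k^{-1}$, and the Gaussian approximation. The cutoff is proved in Section 4. There we use loop equations and approximate transport, two standard tools for matrix models (see \cite{Joh}, \cite{BFG}). Two appendices supply an entropic approximation of the heat kernel from time $\log N$ on, and a norm estimate.

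\section{Lower bounds from the purity}
Throughout, $c,C$ denote positive absolute constants which may change from line to line, and $N$ exceeds an absolute constant. We write $\tr=\Tr/N$, $\epsilon=e^{-t/2}$ and $\theta=k\epsilon^2$.

\subsection{Warm up: calculus on the unitary group}
We endow matrices with the scalar product $\langle X,Y\rangle=\Re\Tr(X^\star Y)$ and its norm $\|\cdot\|$, and the group $K:=U(N)^k$ with the induced metric. The Ricci curvature of $U(N)$ equals $N/2$ along $SU(N)$ and vanishes along the centre. If $\xi$ runs over an orthonormal basis of the skew-Hermitian matrices, then
\begin{equation}\label{Magic}
\sum_\xi\xi X\xi=-\Tr(X){\bf 1},\quad \sum_\xi\Tr(X\xi)\Tr(Y\xi)=-\Tr(XY),\quad \sum_\xi\|X\xi Y\|^2=\|X\|^2\|Y\|^2 .
\end{equation}
Moreover $\Delta U=-NU$ and $2\nabla\langle Y,U\rangle=Y-UY^\star U$. For a matrix-valued function $R$ on $K$, $\|\nabla R\|^2$ is the sum of the squared norms of its derivatives along an orthonormal frame. For $U=(U_1,\dots,U_k)\in K$ we set
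\[
g:=\frac1{\sqrt k}\sum_{j=1}^kU_j,\qquad w:=gg^\star,
\]
and note that $g$ is $1$-Lipschitz.

Let $H$ be the relative entropy and $\Was$ the quadratic Wasserstein distance. We say that $\nu$ satisfies (LS) if
\[
H(\mu|\nu)\leq \frac CN\int\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2d\mu
\]
for every probability measure $\mu$ with a smooth positive density. This property passes to products. It implies (\cite{BGL}) that
\begin{equation}\label{LS}
\Was(\mu,\nu)^2\leq \frac CNH(\mu|\nu),\qquad \|F-\E F\|_{L^p(\nu)}\leq \frac{C}{\sqrt N}\|\nabla F\|_{L^p(\nu)}\quad(p=2,4),
\end{equation}
and that $\nu(F>\E F+x)\leq e^{-cNx^2}$ for $1$-Lipschitz $F$. The Haar measure satisfies (LS) (\cite{MM}).

The Brownian motion has generator $\Delta/(2N)$. Let $h_t$ be its density with respect to the Haar measure and let $m_n(t):=\E\tr U_t^n$. Then (\cite{Bia})
\begin{equation}\label{M2}
m_1(t)=e^{-t/2},\qquad m_2(t)=e^{-t}\left[\cosh(t/N)-N\sinh(t/N)\right]\leq e^{-t}.
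\end{equation}
We may write $U_t=e^{i\phi}V_t$, where $V_t$ is a Brownian motion on $SU(N)$ and $\phi$ is an independent Gaussian variable of variance $t/N^2$. The Poincar\'e inequality for heat kernels in positive curvature (\cite{BGL}) and the Gaussian one give, under $h_t^{\otimes k}$,
\begin{equation}\label{Poinc}
\Var F\leq\frac CN\E|\nabla F|^2+\frac t{N^2}\sum_{j=1}^k\E|\partial_{\phi_j}F|^2\leq\frac{C+t}{N}\E|\nabla F|^2 .
\end{equation}
Very large times are covered by the next lemma.

\begin{lem}\label{Late}
One has $h_t\leq e^{CN^2}$ for $t\geq1$. Besides, there is an absolute constant $C_1\geq8$ such that for $t\geq T_N:=C_1\log N$,
\[
\tfrac12\leq h_t\leq2,\qquad \|h_t-1-2N\epsilon\,\Re\Tr U\|_{L^2}\leq C\epsilon .
\]
\end{lem}
\begin{proof}
The first claim follows from the Li--Yau Harnack inequality (\cite{LY}), since $U(N)$ has dimension $N^2$ and diameter $\pi\sqrt N$. Hence the norm of $h_1$ in $L^{1+N^{-2}}$ is at most $C$. By (LS) and hypercontractivity, $\|h_{t_1}\|_{L^2}\leq C$ for $t_1=C\log N$.

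The eigenvalues of $-\Delta$ are $\sum_i\lambda_i(\lambda_i+N+1-2i)$, for integers $\lambda_1\geq\dots\geq\lambda_N$. The smallest positive one is $N$, with characters $\Tr U$, $\det U$ and their conjugates, and the next one is $2N-2$. Therefore
\[
\|h_t-1-2\epsilon\Re(N\Tr U+\det U)\|_{L^2}\leq Ce^{-(1-1/N)(t-t_1)}\leq C\epsilon,\qquad t\geq3t_1.
\]
Finally $\|h_t-1\|_{L^\infty}\leq\|h_{t/2}-1\|_{L^2}^2\leq Ce^{t_1-t/2}$.
\end{proof}

\subsection{The purity of the state}
The rescaled purity of $\rho=w/\Tr w$ is $N\Tr\rho^2=\tr w^2/(\tr w)^2$. We call
\[
\pi:=\frac{\E\tr w^2}{(\E\tr w)^2}
\]
its centre, and write $\pi_t$ in the case of $\widetilde W^k_t$. For $\rho_{\rm HS}$ we take $w=ZZ^\star$, and the centre equals $2$.

\begin{pro}\label{Lower}
For all $k\geq2$ and $t\geq0$,
\begin{equation}\label{Gap}
\pi_\infty=2-\frac1k,\qquad N(\pi_\infty-\pi_t)\geq c\min(\delta,N).
\end{equation}
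If $\rho,\rho'$ are two of the states $\widetilde W^k_t,\widetilde W^k_\infty,\rho_{\rm HS}$, with centres $\pi,\pi'$, then
\[
\TV(\rho,\rho')\geq1-\frac{C}{N^2(\pi-\pi')^2},
\]
and $\TV(\rho,\rho')\to0$ forces $N(\pi-\pi')\to0$ as $N\to\infty$. Finally, $\TV(W^k_t,W^k_\infty)\geq1-C/\min(N\theta,N)^2$.
\end{pro}
\begin{proof}
Clearly $\E\tr w=1+(k-1)e^{-t}$. Expand $\tr[(W_t^k)^2]$ into the terms $\tr(U_iU_j^\star U_lU_m^\star)$. Exactly $2k^2-k$ of them equal $1$, and $4k(k-1)^2$ of them reduce to a word of length two, with mean $e^{-t}$. The remaining $k(k-1)(k^2-3k+3)$ terms have mean $e^{-2t}$, $e^{-t}m_2(t)$ or $m_2(2t)$. By \eqref{M2} these means are at most $e^{-2t}$. It follows that $\pi_\infty=2-1/k$ and that
\[
\pi_\infty-\pi_t\geq\frac{k-1}{k}\,\frac{2e^{-t}+(k^2-2)e^{-2t}}{[1+(k-1)e^{-t}]^2},
\]
which gives \eqref{Gap}.

We next claim that
\begin{equation}\label{VarW}
\Var(\Tr w^p)\leq C(1+\theta)^{2p},\qquad p=1,2.
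\end{equation}
Write $g=\sqrt\theta\,{\bf 1}+k^{-1/2}\sum_j(U_j-\epsilon{\bf 1})$. In a moment of the centred sum, a term vanishes unless each of its indices occurs at least twice. Hence $\E\tr w^r\leq C_r(1+\theta)^r$, so that $F=\Tr w^p$ satisfies $\E|\nabla F|^2\leq CN(1+\theta)^{2p}$.

If $t\geq T_N$, then $h_t$ has Poincar\'e constant at most $C/N$ by Lemma \ref{Late}, and \eqref{VarW} follows. If $t\leq T_N$, note that
\[
\partial_{\phi_j}F=-2pk^{-1/2}\,\Im\Tr(w^{p-1}U_jg^\star)
\]
is centred, because $h_t$ is invariant under complex conjugation. By the last bound in \eqref{Poinc}, its second moment is at most $C(1+t)(1+\theta)^{2p}/k$. The first bound in \eqref{Poinc} then yields \eqref{VarW}. For $w=ZZ^\star$, the Gaussian Poincar\'e inequality gives \eqref{VarW} with $\theta=0$.

Thus $X_p:=\tr w^p/\E\tr w^p-1$ satisfies $\E X_p^2\leq C/N^2$, and $N\Tr\rho^2=\pi(1+X_2)/(1+X_1)^2$ with $\pi\in[1,2]$. Chebyshev's inequality gives the bound on $\TV(\rho,\rho')$. Applied to $\tr w$, it gives the bound on $\TV(W^k_t,W^k_\infty)$.

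Lastly, $N(N\Tr\rho^2-\pi)$ differs by a term tending to zero in probability from $N\pi(X_2-2X_1)$, which is centred and bounded in $L^2$. It is therefore tight and its limit laws are centred. If $\TV(\rho,\rho')\to0$, then $N(\pi-\pi')$ is bounded, and each of its limit points translates a centred law into a centred law. Such a limit point is zero.
\end{proof}

\section{Displacing a sum of unitary matrices}
\subsection{An integration by parts formula}
Given a matrix $Y$, the vector field with components $k^{-1/2}(Y-U_jY^\star U_j)$ moves $g$ with velocity $Y-SY$, where
\[
SY:=\frac1k\sum_{j=1}^kU_jY^\star U_j .
\]
Let $\|S\|_\op$ be the norm of this real-linear operator on $(M_N(\mathbb C),\|\cdot\|)$. It is a $2/\sqrt k$-Lipschitz function on $K$. We prove in Appendix B that under the Haar measure,
\begin{equation}\label{NormS}
\E\|S\|_\op\leq C(k^{-1/2}+N^{-1}).
\end{equation}

Suppose more generally that the $U_j$ are independent copies of a conjugation-invariant matrix $U$. The map $Y\mapsto\E(UYU)$ has the eigenvalue $\E\tr U^2$ on scalar matrices and $(\E(\Tr U)^2-\E\tr U^2)/(N^2-1)$ on traceless ones. The matrix Hoeffding inequality (\cite{Tro}) then gives
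\begin{equation}\label{Hoef}
\mathbb P\left(\|S\|_\op>|\E\tr U^2|+2\E|\tr U|^2+x\right)\leq2N^2e^{-ckx^2},\qquad x>0.
\end{equation}

Let $\chi:K\to[0,1]$ be the piecewise affine function of $\|S\|_\op$ which equals $1$ on $[0,1/4]$ and $0$ on $[1/2,1]$. For a probability measure $\mu=e^\Psi dU$ on $K$, we write $\dv_\mu u=\dv u+u(\Psi)$.

\begin{lem}\label{IBP}
Assume that $\Psi$ is smooth and $\nabla^2\Psi\geq-CN$. Then for every smooth $R:K\to M_N(\mathbb C)$ and every smooth $f:M_N(\mathbb C)\to[0,1]$,
\[
\left|\E_\mu[\chi\,df(g)(R)]\right|\leq C\left(\E_\mu\left[N\|R\|^2+\|\nabla R\|^2\right]\right)^{1/2}.
\]
\end{lem}
\begin{proof}
Put $Y=\chi(1-S)^{-1}R$ and $u_j=k^{-1/2}(Y-U_jY^\star U_j)$. The field $u$ is Lipschitz and $dg(u)=\chi R$. The expectation to be bounded is therefore $-\E_\mu[f(g)\dv_\mu u]$. Bochner's identity, which extends to Lipschitz fields by approximation, reads
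\[
\E_\mu(\dv_\mu u)^2=\E_\mu\left[\operatorname{trace}(\nabla u\circ\nabla u)+(\mathrm{Ric}-\nabla^2\Psi)(u,u)\right]\leq\E_\mu\left[\|\nabla u\|^2+CN|u|^2\right].
\]
Covariant derivatives are projections of Euclidean ones, so \eqref{Magic} gives $\|\nabla u\|^2\leq C(\|\nabla Y\|^2+N\|Y\|^2)$. Also $|u|\leq2\|Y\|\leq4\|R\|$. Finally, along any tangent direction,
\[
\partial Y=(1-S)^{-1}\left[(\partial\chi)R+\chi\,\partial R+(\partial S)Y\right].
\]
Here $|\nabla\chi|\leq C$, and by \eqref{Magic} the sum of $\|(\partial S)Y\|^2$ over a frame is at most $4N\|Y\|^2/k$. Hence $\|\nabla Y\|^2\leq C(\|\nabla R\|^2+N\|R\|^2)$.
\end{proof}

\subsection{A divergence-free correction}
The unwanted velocity $SY$ has relative size $k^{-1/2}$, which is too large for our purposes. We cancel it by means of a field which preserves the Haar measure. Fix a matrix $Y$ and two indices $j\neq m$, and set
\[
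A=\Tr(U_jY^\star U_jU_m^\star),\qquad A'=\Tr(U_jY^\star)\Tr(U_jU_m^\star),\qquad \Phi=\Re A,\qquad \Phi'=\frac{\Re(A-A'/N)}{1-N^{-2}} .
\]
With $\nabla_j$ the gradient in the variable $U_j$, define
\[
u^{jm}(Y):=2\nabla_m\Phi-\nabla_j\Phi',\qquad r_{jm}(Y):=U_mU_j^\star YU_j^\star U_m+\nabla_j\Phi' .
\]

\begin{lem}\label{Field}
The field $u^{jm}(Y)$ has zero divergence, and
\[
\sqrt k\,dg(u^{jm}(Y))=U_jY^\star U_j-r_{jm}(Y).
\]
Moreover $r_{jm}(Y)$ is a combination, with bounded coefficients, of a fixed number of terms. Each term is a word in $U_j,U_m,Y$ and their adjoints, possibly multiplied by the normalised trace of such a word. It contains one factor $Y$ or $Y^\star$, and it has a non zero total exponent in $U_j$ as well as in $U_m$.
\end{lem}
\begin{proof}
By \eqref{Magic}, $\Delta_jA=-2NA-2A'$ and $\Delta_jA'=-2NA'-2A$. Hence $\Delta_j\Phi'=-2N\Phi=2\Delta_m\Phi$, which is the first claim. The second one follows from $2\nabla_m\Phi=U_jY^\star U_j-U_mU_j^\star YU_j^\star U_m$. Finally $2\nabla_j\Phi'=X-U_jX^\star U_j$, where
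\[
(1-N^{-2})X=U_mU_j^\star Y+YU_j^\star U_m-\tr(U_mU_j^\star)Y-\tr(YU_j^\star)U_m .
\]
The total exponents in $(U_j,U_m)$ are thus $(-2,2)$, $(-1,1)$ or $(3,-1)$.
\end{proof}

The Haar measure and the metric are invariant under multiplication of each $U_j$ by a phase. Consequently, terms of this kind built on different sets of indices are orthogonal in $L^2$ of the Haar measure, and so are their gradients.

\subsection{Gaussian approximation of the stationary sum}
\begin{teo}\label{Th1}
There are absolute constants $C,N_0$ such that for all $N\geq N_0$ and $k\geq2$,
\[
\TV\big(G^k_\infty/\sqrt k,\,Z\big)\leq C\frac Nk .
\]
As $N\to\infty$, this distance tends to zero if and only if $k/N\to\infty$.
\end{teo}
\begin{proof}
Necessity follows from Proposition \ref{Lower}, since $N(2-\pi_\infty)=N/k$. For the bound we may assume $k\geq N$. Then \eqref{NormS} and concentration give $\mathbb P(\chi\neq1)\leq e^{-ckN}$.

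Take $Z$ independent of $U$ and consider the field on $K$
\[
v:=2\nabla\langle Z,g\rangle+\frac1{\sqrt k(k-1)}\sum_{j\neq m}u^{jm}(Z).
\]
By Lemma \ref{Field},
\[
\dv v=-2N\langle Z,g\rangle,\qquad dg(v)=Z-R,\qquad R:=\frac1{k(k-1)}\sum_{j\neq m}r_{jm}(Z).
\]
Each $r_{jm}(Z)$ has norm at most $C\sqrt N\|Z\|_\op$, and its gradient has norm at most $CN\|Z\|_\op$. Orthogonality thus yields $\E[N\|R\|^2+\|\nabla R\|^2]\leq CN^2/k^2$.

The density of $Z$ is proportional to $e^{-N\|Z\|^2}$. Hence the field $\mathbf v=(v,-g)$ on $K\times M_N(\mathbb C)$ has zero divergence with respect to the law of $(U,Z)$. Let $g_s=g\cos s+Z\sin s$, and let $f$ be smooth and compactly supported with values in $[0,1]$. Since $\mathbf v(g_s)=\partial_sg_s-R\cos s$, we get
\[
\frac d{ds}\E[\chi f(g_s)]=-\E[f(g_s)\,v(\chi)]+\E[\chi\,df(g_s)(R\cos s)].
\]
The first term is at most $(kN)^Ce^{-ckN}$ in absolute value. The second one is $O(N/k)$, by Lemma \ref{IBP} applied for fixed $Z$ to $g\mapsto f(g\cos s+Z\sin s)$. It remains to integrate over $[0,\pi/2]$ and to remove $\chi$.
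\end{proof}

\section{Analysis of the convergence to equilibrium}
\subsection{The cutoff theorem}
\begin{teo}\label{Th2}
There are absolute constants $c,C,N_0>0$ such that for all $N\geq N_0$, $k\geq2$ and $t\geq0$, with $\delta$ given by \eqref{Delta},
\begin{equation}\label{Main}
1-\frac{C}{\min(\delta,N)^2}\leq\TV(\widetilde W^k_t,\widetilde W^k_\infty)\leq C\delta+CN^{-c}.
\end{equation}
As $N\to\infty$, with $k$ and $t$ depending arbitrarily on $N$, this distance tends to zero if and only if $t-\log\max(N,k\sqrt N)\to+\infty$. It tends to one if this difference tends to $-\infty$. The bounds \eqref{Main} also hold for $\TV(W^k_t,W^k_\infty)$, with $\delta$ replaced by $kNe^{-t}$.
\end{teo}

Only the upper bounds remain to be proved, so we assume from now on that $\delta\leq1$. Thus
\begin{equation}\label{Regime}
N\epsilon^2\leq1,\qquad N\theta^2\leq1.
\end{equation}
We proceed through three lemmas, which respectively replace the heat kernel by an explicit density, average over rotations and remove the dilation.

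\subsection{Replacing the heat kernel}
For real $a,b$, consider the probability density on $U(N)$ and the product measure
\[
p_{a,b}(U)\ \propto\ \exp\left(2N\,\Re\Tr\Big[aU+\frac b2U^2\Big]\right),\qquad \nu_{a,b}:=p_{a,b}^{\otimes k}.
\]
The Hessian of $\log p_{a,b}$ has norm at most $CN(|a|+|b|)$. The following facts are proved in Appendix A.

\begin{pro}\label{Heat}
If $|a|$ and $|b|$ are smaller than a suitable absolute constant, then $p_{a,b}$ satisfies (LS), and under $p_{a,b}$,
\begin{equation}\label{Means}
\E\tr U=a+O(e^{-cN}),\qquad \E\tr U^2=b+O(e^{-cN}).
\end{equation}
Moreover, there is an absolute constant $c_1>0$ such that $H(h_t|p_{m_1(t),m_2(t)})\leq N^{-c_1}$ for $\log N\leq t\leq T_N$.
\end{pro}

Let $b_t:=m_2(t)$ if $t\leq T_N$ and $b_t:=0$ otherwise. Then $|b_t|\leq C\epsilon^2\log N$. When $t\leq T_N$, both $k$ and $1/\epsilon$ are at most $N^{C_1}$ by \eqref{Regime}.

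\begin{lem}\label{Replace}
The laws of $g$ under $h_t^{\otimes k}$ and under $\nu_{\epsilon,b_t}$ are at distance at most $CN^{-c}$ in total variation.
\end{lem}
\begin{proof}
If $t>T_N$, then $N^4\epsilon\leq1$ and $p_{\epsilon,0}=1+2N\epsilon\Re\Tr U+O(\epsilon)$ uniformly. Lemma \ref{Late} gives $H(h_t|p_{\epsilon,0})\leq C\epsilon^2$. The relative entropy of the products is at most $C\theta\leq CN^{-1/2}$, and Pinsker's inequality applies. If $t\leq T_N$ and $k\leq N^{c_1/2}$, it applies as well by Proposition \ref{Heat}.

Suppose then that $t\leq T_N$ and $k>N^{c_1/2}$. We split the indices into two groups of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, and change the law of one group at a time. Couple the matrices of the group being changed optimally and independently, and let $X_0,X_1$ be their contributions to $g$ before and after the change. By independence, \eqref{LS} and \eqref{Means},
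\[
\E\|X_1-X_0\|^2\leq\Was(h_t,p_{\epsilon,b_t})^2+CkNe^{-cN}\leq CN^{-1-c_1}.
\]

The matrices of the other group have density $h_t$ or $p_{\epsilon,b_t}$. Both densities satisfy the assumption of Lemma \ref{IBP}. Indeed, $U(N)$ has non negative sectional curvature and parallel Ricci tensor, so Hamilton's matrix Harnack inequality (\cite{Ham}) gives $\nabla^2\log h_t\geq-N/t$. Let $X$ be the contribution of this group to $g$ and let $\chi$ be built from it. By \eqref{Hoef}, $\mathbb P(\chi\neq1)\leq2N^2e^{-ck}$.

Given $(X_0,X_1)$, we apply Lemma \ref{IBP} to this group with a constant matrix $R$. We obtain
\[
\left|\frac d{ds}\E\left[\chi f(X+(1-s)X_0+sX_1)\right]\right|\leq C\sqrt N\,\E\|X_1-X_0\|\leq CN^{-c_1/2}
\]
for every smooth $f$ with values in $[0,1]$, and the lemma follows.
\end{proof}

\subsection{Averaging over rotations}
We now join $\nu_{\epsilon,b_t}$ to the Haar measure by letting first $b$, and then $a$, go to zero. In this subsection, $(a,b)$ lies on this path and expectations refer to $\nu_{a,b}$. Set
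\[
\alpha=\sqrt k\,a,\qquad\beta=\sqrt k\,b,\qquad q=\frac1{\sqrt k}\sum_jU_j^2,\qquad B=\alpha g+\beta q .
\]
Then $|\beta|\leq\alpha\leq N^{-1/4}$, and the log-density of $\nu_{a,b}$ is $2N\alpha\Re\Tr g+N\beta\Re\Tr q$ up to a constant.

\begin{lem}\label{Rotate}
Let $f$ be a measurable function of $w$ with values in $[0,1]$. Its expectations under $\nu_{\epsilon,b_t}$ and $\nu_{\epsilon,0}$ differ by at most $CN^{-c}$. Moreover, for $b=0$ and $0\leq\alpha\leq\sqrt\theta$,
\begin{equation}\label{Speed}
\frac d{d\alpha}\E f=2N\alpha\Cov(f,\Tr w)+O(N\alpha^3+\alpha).
\end{equation}
\end{lem}
\begin{proof}
Let $\mathscr I$ be the $\sigma$-field of events invariant under all the maps $U\mapsto UV:=(U_1V,\dots,U_kV)$, $V\in U(N)$. We write $F\equiv F'$ when $\E[F|\mathscr I]=\E[F'|\mathscr I]$, and we set
\[
\sigma(F):=\|\E[F|\mathscr I]-\E F\|_{L^2}\leq(\Var F)^{1/2}.
\]
Since $f$ is $\mathscr I$-measurable, $|\Cov(f,F)|\leq\sigma(F)$.

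Call a matrix-valued function $X$ equivariant if $X(UV)=X(U)V$. Let $X=X_1\cdots X_r$ be a product of smooth equivariant factors. Integrate $\Tr(X\xi)$ by parts along the flow $U\mapsto Ue^{s\xi}$, on which the log-density has derivative $N\Tr[(B-B^\star)\xi]$. Summing over $\xi$ with \eqref{Magic}, we get the loop equation
\begin{equation}\label{Loop}
\Tr X+\frac1N\sum_{i=1}^{r-1}\Tr(X_1\cdots X_i)\Tr(X_{i+1}\cdots X_r)\equiv\Tr[X(B^\star-B)].
\end{equation}

We need some a priori bounds. One has $|\E\tr U_j|\leq2a$: use \eqref{Loop} with $k=1$ when $b=0$, and \eqref{Means} otherwise. Hence $\|\E g\|_\op\leq2\alpha$. Concentration of the matrix coefficients of $g$ and a union bound over a net of the sphere show that $\|g\|_\op$ is bounded in every $L^p$. The same holds for $\|q\|_\op$ on the first leg of the path, which is non trivial only if $t\leq T_N$. By \eqref{LS}, the centred trace of a fixed word in these matrices, one $U_j$ and their adjoints is bounded in $L^4$. For two such traces $F,F'$, centring both factors gives
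\begin{equation}\label{Double}
\Var(FF'/N)^{1/2}\leq C(|\E F|+|\E F'|+1)/N.
\end{equation}

\emph{First leg: $a=\epsilon$.} Apply \eqref{Loop} to $X=U_jU_j$ and sum over $j$. The variables $(\Tr U_j)^2$ are independent, so that
\[
\sigma(\Tr q)\leq C(\epsilon+N^{-1}+|\beta|)+\alpha\,\sigma(\Tr qg)+\alpha\,\sigma(\Tr qg^\star).
\]
Next, apply \eqref{Loop} to $X=U_jU_jg$. The means of $\tr U_j$ and $\tr(U_jg)$ are $O(\epsilon)$, and those of $\tr q$ and $\tr g$ are $O(\alpha)$. By \eqref{Double} and the triangle inequality,
\[
\sigma(\Tr qg)\leq C(\alpha+\sqrt k/N).
\]
Finally, $\Tr qg^\star=\Tr X$ for the equivariant matrix $X=\sqrt k\,Sg$. The gradient of $\Tr[X(B^\star-B)]$ has norm at most
\[
C\alpha\sqrt N\,(1+\sqrt k\|S\|_\op)(1+\|g\|_\op+\|q\|_\op)^2 .
\]
By \eqref{Hoef}, the $L^4$ norm of $\sqrt k\|S\|_\op$ is at most $C(\sqrt{\log N}+\sqrt k/N^2)$. Hence $\sigma(\Tr qg^\star)\leq C(\alpha\sqrt{\log N}+\sqrt k/N)$.

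Now $\partial_\beta\E f=N\Cov(f,\Re\Tr q)$, and $|\beta|\leq\beta_0:=C\alpha\epsilon\log N$ on this leg, where $\alpha^2=\theta$. The total change of $\E f$ is therefore at most
\[
CN\beta_0\left(\epsilon+\frac1N+\beta_0+\theta\sqrt{\log N}+\frac{\alpha\sqrt k}{N}\right)\leq C\alpha\log^2N\leq CN^{-c}.
\]
Here we used $N\epsilon^2\leq1$, $N\epsilon\theta\leq1$ and $\sqrt k\epsilon=\alpha$.

\emph{Second leg: $b=0$.} By \eqref{Loop} with $r=1$,
\begin{equation}\label{One}
\Tr g\equiv\alpha(\Tr w-\Tr g^2),\qquad \sigma(\Tr g)+\sigma(\Tr wg)\leq C\alpha .
\end{equation}
The means of $\tr g$ and $\tr g^2$ are $O(\alpha+N^{-1})$. So \eqref{Loop} for $X=g^3$ and \eqref{Double} give $\sigma(\Tr g^3)\leq C(\alpha+N^{-1})$. Expanding $(\Tr g)^2$ around the mean of $\Tr g$, we also get
\[
\sigma\left((\Tr g)^2/N\right)\leq C\alpha\,\sigma(\Tr g)+C/N\leq C(\alpha^2+N^{-1}).
\]
Since $\Tr g^2\equiv-(\Tr g)^2/N+\alpha(\Tr wg-\Tr g^3)$, it follows that $\sigma(\Tr g^2)\leq C(\alpha^2+N^{-1})$. Combining this with \eqref{One} and $\partial_\alpha\E f=2N\Cov(f,\Re\Tr g)$ proves \eqref{Speed}.
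\end{proof}

\subsection{Removing the dilation}
The covariance in \eqref{Speed} is bounded for every $f$. It is much smaller when $f$ only depends on the normalised state.

\begin{lem}\label{Dilate}
Let $f=\varphi(w/\Tr w)$, where $\varphi$ is smooth with values in $[0,1]$. Under $\nu=\nu_{a,0}$ with $0\leq a\leq\epsilon$,
\[
|\Cov(f,\Tr w)|\leq C(k^{-1}+\alpha^2).
\]
\end{lem}
\begin{proof}
Since $\Var(\Tr w)\leq C$, we may assume that $k$ exceeds an absolute constant. Direct computations give $\Delta\Tr w=-2N(\Tr w-N)$ and
\[
dg(\nabla\Tr w)=\frac{k-1}kg-k^{-3/2}\sum_{j\neq l}U_jU_l^\star U_j .
\]
With sums running over pairwise distinct indices, define
\[
v:=\nabla\Tr w+\frac1{k(k-2)}\sum_{j,l,m}u^{jm}(U_l),\qquad R:=\frac{1}{k^{3/2}(k-2)}\sum_{j,l,m}r_{jm}(U_l).
\]
The matrix $R$ is equivariant. By Lemma \ref{Field},
\begin{equation}\label{Dil}
dg(v)=\frac{k-1}kg-R,\qquad \dv_\nu v=-2N(\Tr w-N)+2N\alpha\,\Re\Tr\Big[\frac{k-1}kg-R\Big].
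\end{equation}

Let us estimate $\eta:=(N\|R\|^2+\|\nabla R\|^2)^{1/2}$. Under the Haar measure, orthogonality gives $\E\eta^2\leq Ck^{-5}k^3N^2=CN^2/k^2$. Moving each $U_i$ by a distance $d_i$ changes $r_{jm}(U_l)$ by at most $C(d_j+d_l+d_m)$. By \eqref{Magic}, it changes the gradient of $r_{jm}(U_l)$, written in an invariant frame, by at most $C\sqrt N(d_j+d_l+d_m)$. Thus $R$ is $C$-Lipschitz and $\eta$ is $C\sqrt N$-Lipschitz.

Both $\eta$ and $\|S\|_\op$ are $\mathscr I$-measurable. Their laws under $\nu$ are therefore the same as under the average $\bar\nu$ of $\nu$ over the maps $U\mapsto UV$. Left translations commute with these maps, so the density $\bar p$ of $\bar\nu$ satisfies $|\nabla_j\log\bar p|\leq2Na\|\E[U_j|\mathscr I]\|$. Applying \eqref{Loop} to $X=YU_j$ for constant matrices $Y$, we find
\[
\E[U_j|\mathscr I]=\alpha\,\E[U_j(g^\star-g)|\mathscr I].
\]
Hence $\E|\nabla\log\bar p|^2\leq CN^3\alpha^4$. By (LS) and \eqref{LS}, $\bar\nu$ lies within Wasserstein distance $C\sqrt N\alpha^2\leq C$ of the Haar measure. The Lipschitz bounds and \eqref{NormS} now give
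\begin{equation}\label{Eta}
(\E_\nu\eta^2)^{1/2}\leq CN(k^{-1}+\alpha^2),\qquad\E_\nu\|S\|_\op\leq\frac18 .
\end{equation}
In particular $\nu(\chi\neq1)\leq e^{-ckN}$.

We integrate $\dv_\nu(\chi fv)$ against $\nu$. The singularity of $f$ at $g=0$ is harmless, since $g$ is a submersion on the support of $\chi$, where $\{g=0\}$ thus has codimension $2N^2$. As $f$ is invariant under dilations of $g$, \eqref{Dil} shows that $v(f)=-df(g)(R)$. Lemma \ref{IBP} and \eqref{Eta} then yield
\[
|\E[f\dv_\nu v]|\leq|\E[\chi\,df(g)(R)]|+(kN)^Ce^{-ckN}\leq CN(k^{-1}+\alpha^2).
\]
The left-hand side is $|\Cov(f,\dv_\nu v)|$, because a divergence is centred. In view of \eqref{Dil} and \eqref{One}, it only remains to check that $\sigma(\Tr R)\leq C\alpha$. But $\Tr R\equiv\alpha\Tr[R(g^\star-g)]$ by \eqref{Loop}. The gradient of the last trace has norm at most $C(\|g\|+\|R\|)$, so that its variance is bounded.
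\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem \ref{Th2}]
The lower bounds, and the necessity of $\delta\to0$, are contained in Proposition \ref{Lower}. Let $\delta\leq1$ and let $f$ be as in Lemma \ref{Dilate}. By Lemmas \ref{Replace}, \ref{Rotate} and \ref{Dilate}, its expectations under $h_t^{\otimes k}$ and under the Haar measure differ by at most
\[
CN^{-c}+C\int_0^{\sqrt\theta}\left(\frac{N\alpha}k+N\alpha^3+\alpha\right)d\alpha\leq CN^{-c}+CN\left(\frac\theta k+\theta^2\right).
\]
Since $N(\theta/k+\theta^2)=\delta$, this proves \eqref{Main}. If $t=\log\max(N,k\sqrt N)+s$, then
\[
\min(e^{-s},e^{-2s})\leq\delta\leq e^{-s}+e^{-2s},
\]
whence the asymptotic statements.

For $W^k_t$ we may assume $N\theta\leq1$, which implies $\delta\leq1$. The same argument, with the bound $|\Cov(f,\Tr w)|\leq C$ in place of Lemma \ref{Dilate}, gives the upper bound $CN\theta+CN^{-c}$.
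\end{proof}

\begin{cor}\label{Cor}
Let $N\to\infty$, with $k\geq2$ and $t\geq0$ depending arbitrarily on $N$. Then $\TV(\widetilde W^k_t,\rho_{\rm HS})\to0$ if and only if
\[
k/N\to\infty\qquad\text{and}\qquad t-\log(k\sqrt N)\to+\infty .
\]
\end{cor}
\begin{proof}
Together, these conditions are equivalent to $N/k+\delta\to0$. They are sufficient by Theorems \ref{Th1} and \ref{Th2}. They are necessary by Proposition \ref{Lower}, since $N(2-\pi_t)\geq N/k+c\min(\delta,N)$.
\end{proof}

\section{Concluding remarks}
Our lower bounds for the normalised state only use its purity. The upper bounds show that no other statistic does better, up to a bounded shift in time and a constant factor in $k$.

We have not determined the profile inside the cutoff window. When $k\to\infty$, we expect the purity to be asymptotically sufficient, and the distance to equilibrium to be $\operatorname{erf}(N(\pi_\infty-\pi_t)/4)+o(1)$. A proof along the lines above would require the leading terms of the remainders in Lemmas \ref{Rotate} and \ref{Dilate}, of which we only bounded the size. Nor did we try to optimise the error $N^{-c}$.

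\appendix
\section{The heat kernel from time $\log N$ on}
We prove Proposition \ref{Heat}. Note that $\log N$ is half of the cutoff time in \cite{Mel}, so that $h_t$ is still far from uniform.

\emph{The logarithmic Sobolev inequality.} As in \cite{MM}, write a Haar matrix as $e^{i\phi}V$, with $\phi$ uniform on $[0,2\pi/N]$ and $V$ Haar-distributed in $SU(N)$. This parametrisation is a local isometry when the interval carries the metric $Nd\phi^2$. For small $|a|,|b|$, the weight $p_{a,b}(e^{i\phi}V)e^{-N^2\phi^2}$ has Bakry--\'Emery curvature at least $N/4$, and the boundary is totally geodesic. The factor $e^{-N^2\phi^2}$ lies in $[e^{-4\pi^2},1]$, so the Holley--Stroock lemma gives (LS).

\emph{The means.} For a finitely supported complex sequence $(z_n)_{n\geq1}$, the Borodin--Okounkov formula (\cite{BO}) states that
\[
\int\exp\Big(2\Re\sum_n\frac{z_n}n\Tr U^n\Big)dU=\exp\Big(\sum_n\frac{|z_n|^2}n\Big)\det(1-\Gamma\Gamma^\star).
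\]
Here $\Gamma=(\gamma_{N+i+j+1})_{i,j\geq0}$, and the $\gamma_n$ are the Fourier coefficients of the unimodular function $\zeta\mapsto\exp\sum_n(\bar z_n\zeta^{-n}-z_n\zeta^n)/n$. As $\Gamma$ is a contraction, the determinant lies between $1-\Tr\Gamma\Gamma^\star$ and $1$.

For $z=(Na,Nb,0,\dots)$ with small $a,b$, Cauchy's estimate on $|\zeta|=e$ gives $\Tr\Gamma\Gamma^\star\leq Ce^{-N}$. The logarithm of the normalising constant of $p_{a,b}$ is thus a convex function lying within $Ce^{-N}$ of $N^2(a^2+b^2/2)$. Comparing difference quotients yields \eqref{Means}.

Set $\tau_1=\Tr U-Na$, $\tau_2=\Tr U^2-Nb$ and $\tau_n=\Tr U^n$ for $n\geq3$. Shifting $z_1,z_2$ in the formula, we get under $p_{a,b}$
\[
\E\exp\Big(2\Re\sum_n z_n\tau_n/n\Big)\leq2\exp\Big(\sum_n|z_n|^2/n\Big).
\]
Averaging over Gaussian $z_n$ gives, for finitely many non zero $\lambda_n\in[0,1)$,
\begin{equation}\label{Quad}
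\E\exp\Big(\sum_n\lambda_n\frac{|\tau_n|^2}n\Big)\leq2\prod_n(1-\lambda_n)^{-1}.
\end{equation}

\emph{Entropy dissipation.} Let $\frac34\log N\leq s\leq T_N$. From now on $a=m_1(s)$, $b=m_2(s)$, $p=p_{a,b}$, and $\E$ refers to $h_s$. Put
\[
D(s):=H(h_s|p),\qquad I(s):=\frac1N\E|\nabla\log(h_s/p)|^2 .
\]
On products of normalised traces of positive powers of $U$, of total degree $n$, the generator acts as $-n/2-\mathcal A-N^{-2}\mathcal B$ by \eqref{Magic}. Here $\mathcal A$ splits one trace, $\mathcal B$ merges two traces, and neither depends on $N$. Conjugating by the diagonal matrix whose entries are $s$ to the power of the number of traces, we make both $s\mathcal A$ and $sN^{-2}\mathcal B$ bounded. Hence $|m_n(s)|\leq C_ns^{n-1}e^{-ns/2}$.

The heat equation gives
\[
D'=-\frac I2+\frac1{2N}\E\left[\Delta\log p+|\nabla\log p|^2\right]-\E\,\partial_s\log p .
\]
The last term is $O(e^{-cN})$ by \eqref{Means}. Moreover, by \eqref{Magic},
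\begin{align*}
\frac1{2N}\E\Delta\log p&=-N^2\left[a^2+b^2+b\,\E(\tr U)^2\right],\\
\frac1{2N}\E|\nabla\log p|^2&=N^2\left[a^2+b^2+a^2b-2ab\,m_3-b^2m_4\right].
\end{align*}
By \eqref{Poinc}, $N^2|\E(\tr U)^2-a^2|\leq Cs$. The sum of both lines is therefore at most $Cs^C(e^{-s}+N^2e^{-3s})$, and
\begin{equation}\label{Diss}
D'\leq-\frac I2+N^{-1/5}.
\end{equation}

\emph{An improved rate.} Lemma \ref{Late} gives $D\leq CN^2$, and (LS) gives $I\geq cD$. This is too slow, but the rate improves because the low Fourier modes of both spectra already agree.

Let $\varrho$ be the probability measure on the circle with density $1+2a\cos x+2b\cos2x\geq1/2$, and let $L_U$ be the empirical spectral measure of $U$. Peyre's inequality $\Was(\varrho,L_U)\leq2\|L_U-\varrho\|_{\dot H^{-1}(\varrho)}$ (\cite{Pey}) gives
\[
N^2\Was(\varrho,L_U)^2\leq C\sum_{n\geq1}\frac{|\tau_n|^2}{n^2}.
\]
Couple $h_s$ and $p$ by drawing independent spectra, matching them optimally and using common Haar-distributed eigenvectors. Then $N\Was(h_s,p)^2$ is at most $C$ times the sum of the means of this series under $h_s$ and under $p$.

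The terms $n>N^2$ contribute at most $1$. Under $p$, the others contribute at most $C\log N$ by \eqref{Quad} and Jensen's inequality. Under $h_s$, fix an integer $r\geq2$. The terms $n\leq r$ contribute at most $C_r\log N$, by \eqref{Poinc} and the bound on $m_n$ for $n\geq3$. The entropy inequality and \eqref{Quad} with $\lambda_n=r/(2n)$, $r<n\leq N^2$, give
\[
\E\sum_{r<n\leq N^2}\frac{|\tau_n|^2}{n^2}\leq\frac2r\left(D+1+2r\log N\right).
\]
Altogether $N\Was(h_s,p)^2\leq CD/r+C_r\log N$, where $C$ does not depend on $r$.

The Bakry--\'Emery curvature of $p$ is at least $-CN(|a|+|b|)$. The HWI inequality (\cite{Vil}, Chapter 20) therefore reads
\[
D\leq\Was(h_s,p)\sqrt{NI}+C(|a|+|b|)N\Was(h_s,p)^2 .
\]
Hence $I\geq crD$ whenever $D\geq C_r'\log N$. Choose for $r$ a large enough absolute constant. Then \eqref{Diss} brings $D$ from $CN^2$ down to $C\log N$ before time $\frac78\log N$. From there on, $D'\leq-cD+N^{-1/5}$. We conclude that $D(s)\leq N^{-c_1}$ for $\log N\leq s\leq T_N$.

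\section{The norm of $S$ under the Haar measure}
We prove \eqref{NormS} by adapting the Gaussian comparison used by Pisier for quantum expanders (\cite{Pis}). For a tuple $X=(X_j)$ of matrices, let $\Sigma_X$ be the operator $Y\mapsto\sum_jX_jYX_j$, that is $\sum_jX_j\otimes X_j^{T}$. Then $k\|S\|_\op=\|\Sigma_U\|_\op$.

Let $Z_j=U_j|Z_j|$ be independent Ginibre matrices. By unitary invariance,
\[
\E\big[|Z_j|X|Z_j|\big]=\kappa X+(1-\kappa)\tr(X){\bf 1},\qquad \kappa=\frac{\E(\Tr|Z_j|)^2-1}{N^2-1}\in[c,1].
\]
Thus $\E[\Sigma_Z|U]=\kappa\Sigma_U+(1-\kappa)\Lambda$, where $\Lambda Y=\sum_j\tr(YU_j)U_j$. The norm of $\Lambda$ is that of the Gram matrix $(\tr U_jU_l^\star)_{j,l}$. Bounding it by the Hilbert--Schmidt norm, we get $\E\|\Lambda\|_\op\leq(k+k^2/N^2)^{1/2}$.

Next, let $Z'$ be an independent copy of $Z$ and set $Z^\pm=(Z\pm Z')/\sqrt2$. These are independent tuples of Ginibre matrices. Since $\E\Sigma_{Z'}=0$,
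\[
\E\|\Sigma_Z\|_\op\leq\E\|\Sigma_Z-\Sigma_{Z'}\|_\op\leq2\,\E\Big\|\sum_jZ_j^+\otimes(Z_j^-)^T\Big\|_\op .
\]
By the exponential moment bound of Haagerup and Thorbj\o rnsen (\cite{HT}, Theorem 3.3), deterministic $N\times N$ matrices $X_j$ satisfy
\[
\E\Big\|\sum_jZ_j^+\otimes X_j\Big\|_\op\leq C\max\Big(\Big\|\sum_jX_jX_j^\star\Big\|_\op,\Big\|\sum_jX_j^\star X_j\Big\|_\op\Big)^{1/2}.
\]
For $X_j=(Z_j^-)^T$, the right-hand side involves the norms of two $N\times kN$ Gaussian matrices, and its mean is at most $C\sqrt k$. Jensen's inequality now gives $\kappa\,\E\|\Sigma_U\|_\op\leq C(\sqrt k+k/N)$, which is \eqref{NormS}.

\begin{thebibliography}{99}
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BFG} F. Bekerman, A. Figalli, A. Guionnet. Transport maps for $\beta$-matrix models and universality. \emph{Comm. Math. Phys.} 338 (2015).
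\bibitem{Bia} P. Biane. Free Brownian motion, free stochastic calculus and random matrices. \emph{Fields Inst. Commun.} 12 (1997).
\bibitem{BO} A. Borodin, A. Okounkov. A Fredholm determinant formula for Toeplitz determinants. \emph{Integral Equations Operator Theory} 37 (2000).
\bibitem{CA} S. Chan-Ashing. On the cutoff phenomenon for Dyson--Jacobi processes. arXiv:2601.20390.
\bibitem{DH} N. Demni, T. Hamdi. Summing free unitary Brownian motions with applications to quantum information. arXiv:2210.00208.
\bibitem{HT} U. Haagerup, S. Thorbj\o rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4 (1999).
\bibitem{Ham} R. S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1 (1993).
\bibitem{Jar} A. Jarosz. Summing free unitary random matrices. arXiv:1010.5220.
\bibitem{Jia} T. Jiang. Approximation of Haar distributed matrices and limiting distributions of eigenvalues of Jacobi ensembles. \emph{Probab. Theory Related Fields} 144 (2009).
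\bibitem{Joh} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91 (1998).
\bibitem{LY} P. Li, S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156 (1986).
\bibitem{MM} E. Meckes, M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{Mel} P.-L. M\'eliot. The cut-off phenomenon for Brownian motions on compact symmetric spaces. \emph{Potential Anal.} 40 (2014).
\bibitem{NP} I. Nechita, C. Pellegrini. Random pure quantum states via unitary Brownian motion. \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{Pey} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).
\bibitem{Pis} G. Pisier. Quantum expanders and geometry of operator spaces. \emph{J. Eur. Math. Soc.} 16 (2014).
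\bibitem{SMG} L. Shou, S. H. Miller, V. Galitski. Proof of hiding conjecture in Gaussian boson sampling. arXiv:2508.00983.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{ZPNC} K. \.Zyczkowski, K. A. Penson, I. Nechita, B. Collins. Generating random density matrices. \emph{J. Math. Phys.} 52 (2011).
\end{thebibliography}
\end{document}
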